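# Set-Size Dependent Combinatorial Bandits without Order Preservation: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a set-size dependent combinatorial bandit, a learner plays up to $L$ of $M$ base arms, observes their rewards in $[0,1]$, and earns the sum. The mean of an arm depends on how many arms are played. The known algorithm for this model assumes *order preservation*: all sizes rank the arms identically. We remove this assumption and determine the minimax regret, up to logarithmic factors, when rewards within a round may be dependent.

Let the *width* $W$ be the size of the smallest collection of arms containing a best set of every size, and put $V=M+L^2$. The minimax regret over $T$ rounds is
$$\tilde\Theta\big(\min\{LT,\ (VL^2)^{1/3}T^{2/3},\ (LW)^{1/4}\sqrt{VT}\}\big).$$
One polynomial-time algorithm attains it for every $W$, knowing only $M$, $L$ and $T$. For $M\ge L^2$ and long horizons, the rate is $\sqrt{MLT}$ under order preservation and $L^{3/4}\sqrt{MT}$ with no restriction on the means. The standard reduction to combinatorial semi-bandits gives $L\sqrt{MT}$. The lower bound also holds for independent arms, up to a logarithm, if $M\ge L^2$ or $W\ge2L$.

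## 1 Introduction

An advertisement attracts fewer clicks on a crowded page, and a user gains less from a crowded channel. Anonymous (n.d.) modeled such effects by the set-size dependent combinatorial multi-armed bandit (SSD-CMAB), in which each of $M$ base arms has a separate mean for each of $L$ set sizes.

There are two known approaches. The first treats the $ML$ means as unrelated base arms and runs CombUCB1 (Kveton et al., 2015), with worst-case regret $\tilde O(L\sqrt{MT})$. The second, SortUCB (Anonymous, n.d.), assumes order preservation. It sorts the arms at size $L$ and then compares the $L$ prefixes of the ranking. Its guarantee depends on inverse squared gaps between adjacent arms. It can suffer linear regret when those arms are tied, or when the ranking changes with the size.

This leaves the premise of the model untested. Must a learner without a common ranking pay for all $ML$ means? How much does a common ranking save? Must the learner know in advance that there is one?

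**Contributions.** We answer all three questions for worst-case regret. The relevant parameter is the width $W$, which lies between $L$ and $\min\{M,L^2\}$. Order preservation implies $W=L$. If the sizes use $q$ different rankings, then $W\le qL$. For $T\ge(M+L^2)\sqrt L$, with dependence allowed within a round and logarithms omitted, the optimal rates are as follows.

| Instances | $M\ge L^2$ | $L\le M\le L^2$ |
|---|---|---|
| Order preserving | $\sqrt{MLT}$ | $L^{3/2}\sqrt T$ |
| Width at most $W$ | $(LW)^{1/4}\sqrt{MT}$ | $L(LW)^{1/4}\sqrt T$ |
| All | $L^{3/4}\sqrt{MT}$ | $L^{5/4}M^{1/4}\sqrt T$ |

The last row is the geometric mean of the first row and the CombUCB1 bound. On a logarithmic scale, exactly half of the improvement available under order preservation therefore needs no assumption on the means. The other half requires structure, but the learner need not be told about it: the same algorithm attains every row.

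The algorithm rejects a size by estimating its optimal *value*, which can be much cheaper than finding a set that attains this value. It improves its sets only as far as is needed to make this estimation affordable. Appendix A discusses related work and the origins of our tools.

## 2 The SSD-CMAB Problem

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $c$ denotes positive absolute constants, and $\tilde O$ hides a fixed power of $\ln(MT)$.

Let $M\ge2$ and $1\le L\le M$. In round $t\le T$, the learner selects a super arm $S_t\subseteq[M]$ with $1\le|S_t|\le L$. It observes a reward in $[0,1]$ for each $i\in S_t$, with mean $\mu_{i,|S_t|}$. The reward vector is drawn afresh from a distribution determined by $S_t$. Its coordinates may be arbitrarily dependent. If they are independent for every super arm, we say that the *arms are independent*. Define
$$r(S)=\sum_{i\in S}\mu_{i,|S|},\qquad v_\ell=\max_{|S|=\ell}r(S),\qquad v^*=\max_{\ell\in[L]} v_\ell,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(v^*-r(S_t)\big).$$
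The regret of a round of size $\ell$ is the *size gap* $v^*-v_\ell$ plus the *internal loss* $v_\ell-r(S_t)$.

**Order preservation and width.** An instance is order preserving if the truth of $\mu_{i,\ell}\le\mu_{j,\ell}$ does not depend on $\ell$. We do not assume this. The *width* of an instance is the minimum of $|S_1^*\cup\dots\cup S_L^*|$ over sets with $|S_\ell^*|=\ell$ and $r(S_\ell^*)=v_\ell$. We fix sets attaining this minimum and write
$$V=M+L^2,\qquad \mathcal R_T(W)=\min\big\{LT,\ (VL^2)^{1/3}T^{2/3},\ (LW)^{1/4}\sqrt{VT}\big\}.$$

## 3 Algorithm: Value Elimination

Let $\Lambda=\lceil C_0\ln(MT)\rceil$ for a large absolute constant $C_0$. After $n$ observations of arm $i$ at size $\ell$, form the interval of radius $\frac12\sqrt{\Lambda/n}$ around their average. Let $[\lambda_{i,\ell},\omega_{i,\ell}]$ be the intersection of $[0,1]$ with all these intervals so far. We drop the index $\ell$ when it is clear.

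The *best* arms are those with the largest $\lambda_i$. We write $\lambda(S)=\sum_{i\in S}\lambda_i$, and $\underline v_\ell$ for this sum over the best $\ell$ arms. The unknown quantity $D_\ell=v_\ell-\underline v_\ell$ is the *deficit* of size $\ell$. It never increases.

The algorithm has three subroutines. The first explores other arms while keeping most of a good set $S$ in play. Throughout, $s$ ranges over the powers of two that are at most $\ell$.

**Scan**$(\ell,S,\varepsilon,g)$, where $|S|=\ell$ and $g_{i,s}\in[\varepsilon/s,\infty]$.

1. Record the current lower bounds on $S$ as $a_1\le\dots\le a_\ell$. Set $a_j=\infty$ for $j>\ell$.
2. For each $s$ in turn, call arm $i$ *pending* if $\omega_i>a_s-4\varepsilon/s$ and $\omega_i-\lambda_i>g_{i,s}/2$. While some arm is pending, choose $s$ pending arms, or all of them if there are fewer. Complete them to a set of size $\ell$ with the members of $S$ that have the largest recorded values, and play this set.

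For a given scan and $\tau\ge a_1$, let $s(\tau)$ be the smallest $s$ with $a_{2s}>\tau+2\varepsilon/s$.

The second subroutine estimates $v_\ell$ through the identity $v_\ell=\min_\tau\{\ell\tau+\sum_i(\mu_i-\tau)_+\}$. Each arm is examined at a random resolution and then reweighted.

**Estimate**$(\ell,\varepsilon,\rho)$, where $\varepsilon\le L$ and $\rho\ge4\varepsilon$. Put $\eta=\varepsilon/L$.

1. Let $S$ be the best $\ell$ arms. Play $S$ until their intervals have length at most $\eta$.
2. Draw independent uniform $u_i\in(0,1)$. Run Scan$(\ell,S,\varepsilon,g)$ with $g_{i,s}=\infty$ for $i\in S$ and
$$g_{i,s}=\max\{\varepsilon/s,\ \varepsilon\sqrt{u_i/s},\ \varepsilon^2u_i/\rho\}\quad\text{for } i\notin S.$$
3. Let $S'$ be the best $\ell$ arms. Play $S'$ until their intervals have length at most $\eta$. Put $a'=\min_{i\in S'}\lambda_i$.
4. Return the minimum over $\tau\in\eta\mathbb Z\cap[a',2]$ of
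$$\hat F(\tau)=\ell\tau+\sum_{i\in S}(\lambda_i-\tau)_++\sum_{i\notin S}\phi_{i,s(\tau)}(\lambda_i-\tau),$$
where
$$\phi_{i,s}(x)=\int_{g_{i,s}}^{\max\{x,g_{i,s}\}}\frac{dy}{q_s(y)},\qquad q_s(y)=\min\Big\{1,\frac{sy^2}{\varepsilon^2},\frac{\rho y}{\varepsilon^2}\Big\}.$$

The third subroutine reduces the deficits of a set $\mathcal A$ of sizes by building a shared pool $P$ of useful arms.

**Improve**$(\mathcal A,\Delta,\Gamma)$. Put
$$\varepsilon=\frac{\Gamma}{72\Lambda L},\qquad h=\frac{L\Delta^2}{\Lambda\Gamma},\qquad m=\lceil2\Gamma/h\rceil.$$
Start with $P=\emptyset$ and $Q=[M]$. Let $S_\ell^0$ be the best $\ell$ arms at size $\ell$ at this time, and write $B_\ell=S_\ell^0\cup P$. Repeat the following $2\Lambda$ times, stopping early if $Q$ is empty at the end of an iteration.

1. Draw $m$ arms uniformly from $Q$ with replacement. Move them from $Q$ to $P$.
2. For each $\ell\in\mathcal A$, run Scan at scale $\varepsilon$ from the best $\ell$ arms of $B_\ell$, with $g_{i,s}=\varepsilon/s$ on $B_\ell$ and $\infty$ elsewhere. Then let $S_\ell$ be the best $\ell$ arms of $B_\ell$, and let $\tau_\ell$ solve $\sum_{i\in S_\ell}(\tau_\ell-\lambda_{i,\ell})_+=\varepsilon\Lambda$.
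3. Draw independent uniform $u_{i,\ell}\in(0,1)$. For each $\ell\in\mathcal A$, run Scan$(\ell,S_\ell,\varepsilon,g)$ with $g_{i,s}=\max\{\varepsilon/s,hu_{i,\ell}\}$ on $Q\setminus B_\ell$ and $\infty$ elsewhere. Mark $i\in Q\setminus B_\ell$ if $\lambda_{i,\ell}\ge\tau_\ell+hu_{i,\ell}$.
4. Discard from $Q$ every arm that received no mark in this iteration.

**Algorithm 1 (ValueElim).** Start with $\mathcal A=[L]$ and $\Delta=L$. Repeat the following phase.

1. Put $\varepsilon=\Delta/(8\Lambda^2)$. For each $\ell\in\mathcal A$, record $\underline v_\ell$ and compute
$$\rho_\ell=2\big(\mathrm{Estimate}(\ell,\varepsilon,4\varepsilon)-\underline v_\ell\big)_++2\Delta,\qquad \hat v_\ell=\mathrm{Estimate}(\ell,\varepsilon,\rho_\ell).$$
2. Put $\Gamma=L\Delta+\sum_{\ell\in\mathcal A}\rho_\ell$. Remove from $\mathcal A$ every $\ell$ with $\hat v_\ell<\max_{k\in\mathcal A}\hat v_k-2\Delta$.
3. If $|\mathcal A|=1$ or $V\Gamma\ge T\Delta^3$, *commit*: fix any $\ell\in\mathcal A$, and in every remaining round play the $\ell$ arms with the largest $\omega_{i,\ell}$.
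4. Otherwise run Improve$(\mathcal A,\Delta,\Gamma)$ and halve $\Delta$.

Play stops after round $T$. If an interval becomes empty, the algorithm continues arbitrarily. The integrals have closed forms, and the total running time is polynomial in $M$ and $T$.

## 4 Theoretical Analysis

### 4.1 Upper Bound

**Theorem 1.** *On every instance of width $W$, ValueElim satisfies*
$$\mathrm{Reg}_T=\tilde O\big(\mathcal R_T(W)\big).$$
*If the optimal super arm is unique and exceeds every other super arm by at least $\Delta_{\min}>0$, then also $\mathrm{Reg}_T=\tilde O\big(V\sqrt{LW}/\Delta_{\min}\big)$.*

**Remark 1 (Gap dependence).** Under order preservation, the second bound is $\tilde O((ML+L^3)/\Delta_{\min})$. Unlike the SortUCB bound, it involves no gaps between adjacent arms inside the optimal set. It carries more logarithms, and we do not claim that it is asymptotically optimal on a fixed instance.

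### 4.2 Lower Bound

**Theorem 2.** *Let $L\le W\le\min\{M,L^2\}$ and $T\ge1$. For every policy, even one that knows $W$, some instance of width at most $W$ has*
$$\mathrm{Reg}_T\ge c\,\mathcal R_T(W).$$
*If $W=L$, the instance can be taken order preserving. If $M\ge L^2$, it can be taken to have independent arms. If $W\ge2L$, some instance of width at most $W$ with independent arms has $\mathrm{Reg}_T\ge c\,\mathcal R_T(W)/\ln(2L)$.*

### 4.3 Sketch of Proof

The full proofs are in Appendices B and C. The fourth root comes from the following balance.

Estimating $v_\ell$ within $\Delta$ takes about $V/\Delta^2$ rounds. These rounds mostly play the best set found so far, so each loses about $D_\ell+\Delta$. If these quantities sum to $\Gamma$, evaluating all sizes costs $V\Gamma/\Delta^2$.

For the same cost, Improve finds a pool beyond which no arm offers a total gain much above $L\Delta^2/\Gamma$. Only $W$ arms matter, so the remaining deficit is about $LW\Delta^2/\Gamma$, plus a small fraction of $\Gamma$. The fixed point is $\Gamma\approx\sqrt{LW}\,\Delta$, and the algorithm approaches it without knowing $W$. Balancing the resulting cost $V\sqrt{LW}/\Delta$ against $T\Delta$ gives $(LW)^{1/4}\sqrt{VT}$.

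The lower bound hides two signals. A weak signal determines which size is best and forces $V/\Delta^2$ rounds at many sizes. A stronger signal benefits all these sizes equally, but occupies different arms at different sizes. It is just too weak to locate during the forced rounds, which makes them expensive.

## 5 Extension to Set Dependent Combinatorial Bandits

Anonymous (n.d.) also considers means that depend on the *class* of the super arm. Suppose there are $K$ disjoint classes. Class $k$ consists of all $\ell_k$-subsets of a known set $C_k\subseteq[M]$, where $\ell_k\le L$, and has its own mean vector. Let $W$ be the size of the smallest collection of arms containing a best super arm of every class.

**Theorem 3.** *For this model, a variant of ValueElim that does not know $W$ satisfies*
$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{T\big(ML+KV+\sqrt{KWV(V+KL)}\big)}\Big),$$
*where $\tilde O$ also hides powers of $\ln K$.*

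Since $W\le\min\{M,KL\}$, for $M\ge L^2$ this is always $\tilde O\big(\sqrt{MT(L+K\sqrt L)}\big)$. The reduction to CombUCB1 gives $\tilde O(\sqrt{KMLT})$.

## 6 Conclusion

The worst-case difficulty of SSD-CMAB is governed by the number of arms needed to be optimal at every size. Order preservation is one way to make this number small, and a learner can obtain its benefit without assuming it.

Our results are theoretical and concern additive rewards. We have not optimized the logarithmic factors. Theorem 2 does not cover independent arms when both $W<2L$ and $M<L^2$, and we do not prove a lower bound for Theorem 3.

## A Literature Review

The bounds of Kveton et al. (2015) are tight over general action sets. Their hard instances are path problems, so they do not settle the SSD-CMAB rate. Combes et al. (2015) improve the coefficient of $\ln T$ for independent arms. For one fixed size, Lattimore et al. (2018) prove a $\sqrt{MLT}$ lower bound when $M/L$ is large; our block construction is related to theirs. Yang et al. (2021) allow set-dependent means without a total order, at a fixed size and under a consistency assumption on the optimal set.

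Azizi et al. (2022) study sequences of single-play tasks with few optimal arms and exploit submodularity to find them. C.-W. Lee et al. (2023) and Lu and Zhang (2026) share candidate arms across contexts, using random exploration at several resolutions. Lu and Zhang also stop exploration against a baseline. Scan and Improve are close to these ideas. In those problems the task is imposed on the learner, so values of different tasks need not be compared.

Foster et al. (2019) and J. N. Lee et al. (2023) use fast value estimation for model selection in linear contextual bandits. Wang et al. (2022) estimate trimmed means of arm distributions under regularity conditions, counting samples rather than regret.

The formula for $v_\ell$ is that of Rockafellar and Uryasev (2000). The weights $\phi$ use randomized truncation (Rhee and Glynn, 2015). Improve follows the sample-and-prune scheme of Kumar et al. (2015); see also Clarkson (1995). The moment-matching priors are those of Cai and Low (2011). What is new here is the control of the regret incurred by value estimation, its coupling with the search for shared arms, and the matching lower bound.

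## B Proof of Theorem 1

A *failure* occurs when an interval misses its mean, or when an exceptional event of Lemma 2 or 3 occurs. By Azuma–Hoeffding and a union bound, some interval misses its mean with probability at most $2MLTe^{-\Lambda/2}$. This uses no independence across arms.

All costs below are counted up to the first failure or round $T$. Expectations are conditional on the history at the start of the call or phase.

### B.1 Scanning

**Lemma 1.** *Scan uses at most*
$$N=8\Lambda\Big(\sum_{s,i}\frac1{s\,g_{i,s}^2}+\frac{2L^2}{\varepsilon^2}\Big)$$
*rounds. Its internal loss is at most $\big(v_\ell-\sum_{j\le\ell} a_j+4\varepsilon\big)N+6\Lambda\sum_{s,i}1/g_{i,s}$. On return:*

1. *if $\mu_i>a_s-4\varepsilon/s$, then $\lambda_i\ge\mu_i-g_{i,s}/2$;*
2. *if $\mu_i>\tau\ge a_1$, then $\lambda_i\ge\mu_i-g_{i,s(\tau)}/2$.*

*Proof.* Fix $s$. An arm with $g_{i,s}\ge2$ is never pending. Any other arm is pending only while it has fewer than $4\Lambda/g_{i,s}^2$ observations. It is therefore chosen at most $8\Lambda/g_{i,s}^2$ times, and its interval lengths at those times sum to at most $1+4\Lambda/g_{i,s}\le6\Lambda/g_{i,s}$.

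The pending set only shrinks. At most $\sum_i8\Lambda/(sg_{i,s}^2)$ rounds choose $s$ arms. The other rounds choose every pending arm, so there are at most $8\Lambda s^2/\varepsilon^2$ of them. Summing over $s$ gives $N$.

In a round, each chosen arm outside $S$ replaces a member of $S$ whose recorded value is at most $a_s$. The chosen arm has mean at least $a_s-4\varepsilon/s-(\omega_i-\lambda_i)$. Every played member of $S$ has mean at least its recorded value. This proves the loss bound.

Claim 1 follows from the stopping rule. For claim 2, put $s=s(\tau)$. We have $a_s\le\tau+4\varepsilon/s$, by minimality if $s>1$ and by $\tau\ge a_1$ if $s=1$. Now apply claim 1. ∎

### B.2 Estimating a value

**Lemma 2.** *Let $D$ be the deficit when Estimate is called, and let $\kappa=\varepsilon/\rho\le1/4$. Outside an exceptional event of probability at most $4(2L/\varepsilon+1)e^{-\Lambda}$, its output is within $\kappa D+4\varepsilon\Lambda^2$ of $v_\ell$. In expectation it uses $\tilde O(V/\varepsilon^2)$ rounds and incurs internal loss $\tilde O(V(D+\rho)/\varepsilon^2)$.*

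*Proof.* **Cost.** Steps 1 and 3 use $O(\Lambda L^2/\varepsilon^2)$ rounds, each with internal loss at most $D$. In step 2,
$$g_{i,s}^{-2}\le\frac s{\varepsilon^2}\min\{s,1/u_i\},\qquad g_{i,s}^{-1}\le\frac\rho{\varepsilon^2}\min\{s,1/u_i\}.$$
Since $\mathbb E\min\{s,1/u_i\}=1+\ln s$, Lemma 1 gives both cost bounds.

**Removing the reward noise.** Condition on the history after step 1. The set $S$ is still a set of best arms, so $a'\ge a_1$. For $\tau\ge a'$, $s=s(\tau)$ and $i\notin S$, we claim that
$$\phi_{i,s}(\mu_i-\eta-\tau)\le\phi_{i,s}(\lambda_i-\tau)\le\phi_{i,s}(\mu_i-\tau).\tag{1}$$
The right inequality is monotonicity. The left side vanishes if $\mu_i-\tau\le g_{i,s}$. Otherwise Lemma 1 gives $\lambda_i>\tau\ge a'$. Then $i\in S'$, so $\lambda_i\ge\mu_i-\eta$. This proves (1). For fixed $\tau$, its outer terms depend only on $u_i$.

**Concentration.** For $y\ge\varepsilon/s$ we have $\mathbb P(g_{i,s}\le y)=q_s(y)$. Hence $\mathbb E\phi_{i,s}(x)=(x-\varepsilon/s)_+$. For $x\ge\varepsilon/s$, the centered variable is
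$$\int_{\varepsilon/s}^x\Big(\frac{\mathbf 1\{g_{i,s}\le y\}}{q_s(y)}-1\Big)dy.$$
The integrand vanishes for $y\ge\varepsilon$ and has absolute value at most $\varepsilon/y$ otherwise. So the centered variable is bounded by $\varepsilon\Lambda$. The covariance of the integrand at $y'\le y$ is $1/q_s(y)-1$, so its variance is
$$2\int_{\varepsilon/s}^x\Big(y-\frac\varepsilon s\Big)\Big(\frac1{q_s(y)}-1\Big)dy\le\frac{2\varepsilon^2\Lambda}s+2\varepsilon\kappa\Big(x-\frac\varepsilon s\Big)_+.$$

Put $I=S_\ell^*\setminus S$, $J=S\setminus S_\ell^*$ and $d=|I|=|J|$. For fixed numbers $x_i$, let $Z=\sum_{i\in I}\phi_{i,s}(x_i)$ and $\bar Z=\mathbb EZ$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|Z-\bar Z|\le2\varepsilon\Lambda\sqrt{d/s}+2\sqrt{\varepsilon\kappa\bar Z\Lambda}+\tfrac23\varepsilon\Lambda^2\le\kappa\bar Z+\frac{\varepsilon d}{2s}+3\varepsilon\Lambda^2.\tag{2}$$
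Take a union bound over grid points $\tau\in[a_1,2]$, with $s=s(\tau)$, and over the two choices $x_i=\mu_i-\tau$ and $x_i=\mu_i-\eta-\tau$.

Let $\theta$ be the $\ell$-th largest mean. Means in $I$ are at least $\theta$, and means in $J$ are at most $\theta$. Also $\sum_I\mu_i-\sum_J\mu_j=v_\ell-r(S)\le D$.

**The output is not too large.** Let $\tau$ be the first grid point at or above $\theta$. It is admissible because $a'\le\theta$. All recorded values on $J$ are at most $\tau<a_{2s}$, so $d<2s$. Arms outside $S\cup S_\ell^*$ contribute zero to $\hat F(\tau)$. With $x_i=\mu_i-\tau$, we have $\bar Z\le\sum_I(\mu_i-\tau)_+\le D$. By (1) and (2),
$$\hat F(\tau)\le\ell\tau+\sum_i(\mu_i-\tau)_++\kappa D+\varepsilon+3\varepsilon\Lambda^2\le v_\ell+\kappa D+4\varepsilon\Lambda^2.$$

**The output is not too small.** Take any admissible $\tau$, and put $Y=\sum_J(\lambda_j-\tau)_+$. Fewer than $2s$ members of $S$ have recorded value at most $\tau+2\varepsilon/s$. Therefore
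$$Y\ge2\varepsilon d/s-4\varepsilon.\tag{3}$$
Take $x_i=\mu_i-\eta-\tau$. Pairing $I$ with $J$ gives $\bar Z\le D+\sum_J(\mu_j-\tau)_+\le D+Y+\varepsilon$. Moreover,
$$\bar Z\ge\sum_I\mu_i-d\tau-\varepsilon-\frac{\varepsilon d}s,\qquad \ell\tau+\sum_S(\lambda_i-\tau)_+\ge\sum_{S\cap S_\ell^*}\mu_i-\varepsilon+d\tau+Y.$$
Drop the nonnegative terms of $\hat F$ indexed outside $S\cup I$, and apply (1) and (2):
$$\hat F(\tau)\ge v_\ell-\kappa D-3\varepsilon-3\varepsilon\Lambda^2+\Big[(1-\kappa)Y-\frac{3\varepsilon d}{2s}\Big].$$
By (3), the bracket is at least $-3\varepsilon$. Thus $\hat F(\tau)\ge v_\ell-\kappa D-4\varepsilon\Lambda^2$. ∎

### B.3 Reducing the deficits

**Lemma 3.** *Suppose $\Gamma\ge L\Delta$ and $\Gamma\ge\sum_{\ell\in\mathcal A}D_\ell$ when Improve is called. Outside an exceptional event of probability at most $(2\Lambda+1)Me^{-\Lambda}$, on return*
$$\sum_{\ell\in\mathcal A}D_\ell\le\frac\Gamma{24}+\frac{2LW\Delta^2}\Gamma.$$
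*In expectation the call uses $\tilde O(LV/\Delta^2)$ rounds and incurs internal loss $\tilde O(V\Gamma/\Delta^2)$.*

*Proof.* Let $f_\ell(P)$ be the sum of the $\ell$ largest means in $S_\ell^0\cup P$, and let $\theta_\ell(P)$ be the smallest of those means. Adding an arm $i\notin B_\ell$ increases $f_\ell$ by $(\mu_{i,\ell}-\theta_\ell(P))_+$. Since $\theta_\ell(P)$ is nondecreasing in $P$, the function $f=\sum_{\ell\in\mathcal A}f_\ell$ is monotone and submodular. Also $f([M])-f(\emptyset)\le\Gamma$.

**The pool is learned.** After step 2,
$$\lambda(S_\ell)\ge f_\ell(P)-\varepsilon\Lambda,\qquad\tau_\ell\ge\theta_\ell(P).\tag{4}$$
To see this, list the $\ell$ largest means in $B_\ell$ as $c_1\le\dots\le c_\ell$. For the power of two $s\in(j/2,j]$, we have $c_j\ge a_j\ge a_s$. Lemma 1 therefore leaves the corresponding arm with a lower bound at least $c_j-\varepsilon/j$. Summing proves the first inequality.

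The sorted lower bounds $a_j'$ on $S_\ell$ satisfy $a_j'\le c_j$. Hence $\sum_j(c_1-a_j')_+\le\sum_j(c_j-a_j')\le\varepsilon\Lambda$, which proves the second inequality.

**The set $Q$ empties.** By (4), a mark at size $\ell$ requires $hu_{i,\ell}\le\mu_{i,\ell}-\theta_\ell(P)$. Given $P$, arm $i$ thus survives an iteration without a failure with probability at most $(f(P\cup\{i\})-f(P))/h$.

By submodularity, successive uniform draws from the old set $Q$ have nonincreasing expected marginal gains. These gains sum to at most $\Gamma$. After $m$ draws, one more draw therefore has expected gain at most $\Gamma/m\le h/2$. So $\mathbb E|Q|$ halves in each iteration, counting $|Q|$ as zero after a failure. The probability that $Q$ survives $2\Lambda$ iterations is at most $Me^{-\Lambda}$.

**Discarded arms offer little.** In a given iteration, put $\sigma_\ell=\tau_\ell+2\varepsilon/s$, where $s=s(\tau_\ell)$ refers to the scan in step 3. These numbers are determined before the $u_{i,\ell}$ are drawn. Since $a_{2s}>\sigma_\ell$,
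$$\sum_{j\in S_\ell}(\sigma_\ell-\mu_{j,\ell})_+\le\varepsilon\Lambda+4\varepsilon.\tag{5}$$
If $i\in Q\setminus B_\ell$ and $\mu_{i,\ell}-\sigma_\ell\ge2hu_{i,\ell}$, Lemma 1 shows that $i$ is marked. Define
$$X_i=\sum_{\ell\in\mathcal A:\ i\notin B_\ell}(\mu_{i,\ell}-\sigma_\ell)_+.$$
The probability that the preceding inequality holds for none of these sizes is at most $e^{-X_i/(2h)}$. Except with probability $2\Lambda Me^{-\Lambda}$, every discarded arm thus has $X_i\le2h\Lambda$ in the iteration that discards it.

**Remaining deficit.** Now take $P$ and $B_\ell$ to be final. For each $\ell$, take $\sigma_\ell$ and $S_\ell$ from the iteration with the largest $\sigma_\ell$. Replace the arms of $S_\ell^*\setminus B_\ell$ by distinct members of $S_\ell\setminus S_\ell^*$. There are enough of these because $S_\ell\subseteq B_\ell$. By (5),
$$v_\ell-f_\ell(P)\le\sum_{i\in S_\ell^*\setminus B_\ell}(\mu_{i,\ell}-\sigma_\ell)_++\varepsilon(\Lambda+4).$$
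Every arm in this sum was discarded, at a time when the threshold was no larger. At most $W$ distinct arms occur over all sizes. Applying (4) in the last iteration, we obtain
$$\sum_{\ell\in\mathcal A}D_\ell\le2h\Lambda W+L\varepsilon(2\Lambda+4)\le\frac{2LW\Delta^2}\Gamma+\frac\Gamma{24}.$$

**Cost.** The parameters and $\Gamma\ge L\Delta$ give
$$1/\varepsilon=\tilde O(1/\Delta),\qquad1/h=\tilde O(\varepsilon/\Delta^2),\qquad h\le72\varepsilon,\qquad|B_\ell|=\tilde O(L\varepsilon^2/\Delta^2).$$
In step 2, $\sum_{s,i}1/(sg_{i,s}^2)\le2L|B_\ell|/\varepsilon^2$ and $\sum_{s,i}1/g_{i,s}\le2L|B_\ell|/\varepsilon$. In step 3, integration gives $\mathbb Eg_{i,s}^{-2}\le2s/(h\varepsilon)$ and $\mathbb Eg_{i,s}^{-1}\le(1+\ln(72s))/h$.

Each scan starts from a set whose lower bounds sum to at least the initial $\underline v_\ell$. By Lemma 1, it uses $\tilde O(V/\Delta^2)$ rounds and loses $\tilde O(V(D_\ell+\varepsilon)/\Delta^2)$ in expectation, where $D_\ell$ is the initial deficit. Sum over sizes and iterations. ∎

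### B.4 Completing the proof

Index the phases by $p\ge0$, so that $\Delta_p=L2^{-p}$. Since $\Gamma_p\ge L\Delta_p$, the algorithm commits once $\Delta_p^2\le VL/T$, if not earlier. There are thus $O(\ln(MT))$ phases, and always $\Delta_p\ge1/(2\sqrt T)$. For large $C_0$, the total failure probability is at most $1/(LT)$. Failures contribute at most $1$ to the regret.

Let $D_\ell$ denote the deficit at the start of phase $p$, and put $E_p=L\Delta_p+\sum_{\ell\in\mathcal A}D_\ell$ at that time. The first call to Estimate has error at most $D_\ell/4+\Delta_p/2$. Hence
$$D_\ell+\Delta_p\le\rho_\ell\le3(D_\ell+\Delta_p),\qquad E_p\le\Gamma_p\le4E_p.$$
The second call then has error at most $\varepsilon+\Delta_p/2\le\Delta_p$. So an optimal size always survives, and every survivor has size gap at most $4\Delta_p$.

Deficits never increase, and $\min\{\Gamma,2LW\Delta^2/\Gamma\}\le\sqrt{2LW}\,\Delta$. Lemma 3 therefore gives
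$$E_{p+1}\le\frac{E_p}6+\Big(\sqrt{2LW}+\frac L2\Big)\Delta_p\le\frac{E_p}6+2\sqrt{LW}\,\Delta_p.\tag{6}$$
We always have $E_p\le2L^2$. Induction on (6) yields $E_p\le6\sqrt{LW}\,\Delta_p$. Consequently,
$$\frac{VE_p}{\Delta_p^2}\le6\Psi(\Delta_p),\qquad\text{where}\quad\Psi(\Delta)=V\min\Big\{\frac{\sqrt{LW}}\Delta,\frac{L^2}{\Delta^2}\Big\}.$$

Every size played in phase $p$ has size gap at most $8\Delta_p$. By Lemmas 2 and 3, the expected regret of the phase, excluding commitment, is $\tilde O(VE_p/\Delta_p^2)$. This regret is also $\tilde O(T\Delta_p)$. For $p=0$ this is trivial. For $p\ge1$, the preceding phase did not commit, so $VE_p\le V\Gamma_{p-1}<8T\Delta_p^3$. For every $\Delta\le L$, weighted geometric means give
$$\min\{\Psi(\Delta),T\Delta\}\le\mathcal R_T(W).\tag{7}$$
Thus all phases together cost $\tilde O(\mathcal R_T(W))$.

Consider commitment. If only one size survives, its size gap is zero. Otherwise $T\Delta_p\le V\Gamma_p/\Delta_p^2\le24\Psi(\Delta_p)$, and (7) bounds the total size gap $4T\Delta_p$ by $O(\mathcal R_T(W))$.

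For the internal loss, pair each $i\in S_t\setminus S_\ell^*$ with a distinct $j\in S_\ell^*\setminus S_t$. Then
$$\mu_j-\mu_i\le\omega_j-\mu_i\le\omega_i-\lambda_i.\tag{8}$$
Summing interval lengths and using Cauchy–Schwarz bounds this loss by $\tilde O(\min\{LT,\sqrt{MLT}\})$. This is $\tilde O(\mathcal R_T(W))$, because $(VL^2)^{1/3}T^{2/3}=(LT)^{1/3}(\sqrt{VLT})^{2/3}$. The first assertion follows.

For the gap-dependent assertion, phase $p\ge1$ is reached only if $4\Delta_{p-1}\ge\Delta_{\min}$. Each phase therefore costs $\tilde O(V\sqrt{LW}/\Delta_{\min})$; for phase $0$, use $\Delta_{\min}\le L$.

If commitment occurs with one surviving size, (8) shows that a wrong arm is played only while its interval has length at least $\Delta_{\min}$. The remaining regret is $O(M\Lambda/\Delta_{\min})$. Otherwise $\Delta_p\ge\Delta_{\min}/4$, and we use $T\Delta_p\le24\Psi(\Delta_p)$ and $\sqrt{MLT}\le ML/\Delta_p+T\Delta_p$. ∎

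## C Proof of Theorem 2

Let $L_0\ge16$ be a sufficiently large constant. If $L<L_0$, place an $M$-armed Bernoulli bandit at size one and give all other sizes zero reward. The classical lower bound $c\min\{T,\sqrt{MT}\}$ (Auer et al., 2002), whose instances have one raised arm, proves the regret bounds. Order preservation is handled at the end of this appendix. Assume from now on that $L\ge L_0$.

### C.1 The instances

Put $b=\lfloor L/4\rfloor\ge L/5$, $\mathcal L=\{\ell:L/2<\ell\le L\}$ and $K=|\mathcal L|\ge L/2$. Sizes outside $\mathcal L$ pay zero. At size $\ell\in\mathcal L$, rewards are Bernoulli with default mean $p_\ell=L/(4\ell)\in[1/4,1/2]$. Every such size has default value $L/4$. Rewards are independent unless stated otherwise. We use $\mathrm{kl}(x,y)\le6(x-y)^2$ for $x,y\in[1/4,3/4]$.

Fix an integer $1\le n\le\lceil T/2\rceil$, and put
$$\gamma=\tfrac1{10}\min\big\{1,\sqrt{V/n}\,/L\big\}.$$
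The instances have a light part and, optionally, a heavy part. These use disjoint sets of at most $M/2$ arms each.

**Heavy part.** Take $b$ blocks of $k$ arms. Divide $\mathcal L$ into $q\le K$ groups as evenly as possible. For each group and block, choose one *heavy* arm independently and uniformly. At all sizes in that group, raise its mean by
$$g=\min\Big\{\frac14,\ \frac1{400}\sqrt{\frac{kq}{nL}}\Big\}.$$

**Light part A.** Take $J=\lfloor M/(2b)\rfloor\ge M/L$ blocks of $b$ arms. If $M<L^2$, all arms in a light block share one Bernoulli draw in each round. The null leaves the light means unchanged. Alternative $(\ell,j)$ raises block $j$ by $\gamma$ at size $\ell$ only.

**Light part B**, used for independent arms when $M<L^2$ and $W\ge2L$. We need Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for polynomial approximation of $|z|$. For each positive even $d$, they give symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $d$ and
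$$\delta:=\mathbb E_{\nu_1}z_+-\mathbb E_{\nu_0}z_+\ge c/d.$$
Take $d=2\lceil\log_2L\rceil$. Give $b$ light arms the means $p_\ell+\gamma z_{i,\ell}$, with independent $z_{i,\ell}$. The null draws all of them from $\nu_0$. Alternative $\ell$ draws those at size $\ell$ from $\nu_1$.

At a size $\ell\in\mathcal L$, at most $2b<\ell$ arms exceed the default mean. An optimal set takes all of them and fills its remaining places with default arms. The latter can come from one fixed set of $L$ arms, chosen outside the light part in construction B. Without a heavy part, the width is therefore $L$ in A and at most $2L$ in B. With a heavy part, it is at most $2L+b\min\{k,q\}$.

### C.2 Many sizes must be explored

Let $T_\ell$ be the number of rounds of size $\ell$. Let $\mathbb P_0$ denote the null law, averaged over the random parameters.

**Lemma 4.** *Suppose the policy has regret below $\zeta T\min\{L,\sqrt{V/n}\}$ on every alternative instance. Here $\zeta$ is a small absolute constant in A, and a small absolute constant divided by $\ln L$ in B. Then $\mathbb P_0(T_\ell\ge n)\ge1/2$ for every $\ell\in\mathcal L$.*

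*Proof.* Condition on the heavy part, if present.

In A, stop after the $n$-th round of size $\ell$, or at time $T$. Let $Z_j$ count the independent draws observed from light block $j$ at size $\ell$ until then. If $M\ge L^2$, then $\sum_jZ_j\le nL$. If $M<L^2$, then each $Z_j\le n$. In either case some $j$ has $\mathbb E_0Z_j\le2nL^2/V$. The divergence from the stopped null to the stopped alternative $(\ell,j)$ is at most $12\gamma^2nL^2/V<1/8$. Their total variation distance is at most $1/4$.

Under this alternative, each round of another size loses at least $b\gamma$. Regret below $b\gamma T/8$ gives $T_\ell\ge T/2$, and hence $T_\ell\ge n$, with probability at least $3/4$. Transferring this event to the null proves the claim.

In B, generate in advance the first $n$ rewards of each light arm at size $\ell$. For one arm with parameter $z$, their density relative to $\mathrm{Ber}(p_\ell)^{\otimes n}$ is
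$$\prod_{t=1}^n(1+\gamma z\psi_t),\qquad\psi_t=\frac{X_t-p_\ell}{p_\ell(1-p_\ell)}.$$
Under this reference law the $\psi_t$ are independent and centered, with variance at most $16/3$. Also $n\gamma^2\le1/50$. By orthogonality and moment matching, the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{j>d}\binom nj\Big(\frac{16\gamma^2}3\Big)^j\le8^{-d}.$$
The tables for all $b$ arms are thus within total variation $b2^{-d}\le1/4$. The event $\{T_\ell\ge n\}$ depends only on these tables and on independent variables whose law is unchanged.

By Hoeffding's inequality, under alternative $\ell$ all $K$ sums $\sum_i(z_{i,\ell'})_+$ are within $b\delta/4$ of their means with probability at least $1-2Le^{-b\delta^2/8}$. This is at least $7/8$ for large $L_0$. On that event, every other size loses at least $b\gamma\delta/2$. Regret below $b\gamma\delta T/32$ then gives $T_\ell\ge T/2$ with probability at least $3/4$. Transfer to the null as before. ∎

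### C.3 The exploration is costly

**Lemma 5.** *Suppose there is a heavy part with $k\ge1280$, and $\mathbb P_0(T_\ell\ge n)\ge1/2$ for all $\ell\in\mathcal L$. Then the average null regret is at least $gbnK/4$.*

*Proof.* Fix a group $G$, and put $N=n|G|\le2nL/q$. Consider the first $N$ rounds whose size lies in $G$, or all of them if there are fewer. Their expected number is at least $\sum_{\ell\in G}\mathbb E_0\min\{T_\ell,n\}\ge N/2$. Each of these rounds loses at least $g$ for every heavy arm it omits.

Fix a heavy block. For an arm $i$ in it, let $Y_i$ count its plays in these rounds. Count only rounds at whose end the block has been observed at most $80N$ times within $G$. Then $Y_i\le N$ and $\sum_iY_i\le80N$.

Condition on all other parameters. Let $\mathbb P_i$ be the law when $i$ is heavy for this block and group. Let $\mathbb P_\emptyset$ be the law when none of its arms is. Stop after the $N$-th round in $G$, or just before observing a round that exceeds the count $80N$. The divergence from $\mathbb P_\emptyset$ to $\mathbb P_i$ in the stopped experiment is at most $6g^2\mathbb E_\emptyset Y_i$. Pinsker's and Jensen's inequalities give
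$$\frac1k\sum_i\mathbb E_iY_i\le\frac{80N}k+N\sqrt{\frac{240g^2N}k}\le\frac N8.$$

The rounds under consideration contain at most $NL$ observations. At most $L/80\le b/16$ blocks can therefore exceed the count. The expected number of heavy plays is at most $bN/8+bN/16<bN/4$, so at least $bN/4$ heavy plays are omitted in expectation. Sum over the groups. ∎

### C.4 Choosing the parameters

First omit the heavy part and take $n=\lfloor2T/K\rfloor+1$. Since $K\ge8$, we have $n\le\lceil T/2\rceil$. The conclusion of Lemma 4 would imply $T\ge Kn/2>T$. Some alternative must therefore have regret at least
$$c\zeta\min\{LT,\sqrt{LVT}\}.$$
This proves the regret bounds when $W<1280L$ or $T\le V/L$.

Now suppose $W\ge1280L$ and $T>V/L$. Include the heavy part with
$$(k,q)=\begin{cases}\big(\lfloor M/(2b)\rfloor,\ \min\{K,\lfloor W/L\rfloor\}\big),&M\ge L^2,\\ \big(\lfloor W/L\rfloor,\ K\big),&M<L^2.\end{cases}$$
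In both cases,
$$k\ge1280,\qquad bk\le M/2,\qquad kq\ge\frac{VW}{8L^2},\qquad 2L+b\min\{k,q\}\le W.$$
The last inequality shows that all instances have width at most $W$.

Put $\Delta=\mathcal R_T(W)/T$ and $n=\lfloor V/\Delta^2\rfloor$. Since $\sqrt{LV/T}\le\Delta\le L$, we have $1\le n\le T/L$. By Lemmas 4 and 5, either some alternative has regret at least $\zeta T\Delta$, or some null instance has regret at least
$$c\min\{nL^2,\sqrt{nL^3kq}\}\ge c\min\Big\{\frac{VL^2}{\Delta^2},\frac{V\sqrt{LW}}\Delta\Big\}\ge cT\Delta.$$
The final inequality follows from the definition of $\mathcal R_T(W)$. Construction A gives the general bound, and has independent arms when $M\ge L^2$. Construction B gives the remaining bound for independent arms.

Finally, when $W=L$, the hard instance raises just one block, or one arm, at just one size. Raise this block by an arbitrarily small additional amount at every size. The instance is now order preserving. For a fixed policy and horizon, regret is continuous in the Bernoulli parameters, so the lower bound persists with a smaller constant. ∎

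## D Proof of Theorem 3

Index the algorithm by classes, restrict class $k$ to the arms $C_k$, and take $\Lambda=\lceil C_0\ln(MKT)\rceil$. Lemmas 1 and 2 concern a single class and are unchanged. Put $\beta=1+KL/V$. Use $\Gamma=K\Delta+\sum_{k\in\mathcal A}\rho_k$ in Algorithm 1, and set
$$\varepsilon=\frac\Gamma{72\Lambda K},\qquad h=\frac{\beta K\Delta^2}{\Lambda\Gamma}$$
in Improve. The proof of Lemma 3 now gives remaining deficit at most $\Gamma/24+2\beta KW\Delta^2/\Gamma$.

For its cost, we have $|B_k|=\tilde O(L+K\varepsilon^2/(\beta\Delta^2))$. Since $KL/\beta\le V$, it follows that $L|B_k|/\varepsilon^2=\tilde O(V/\Delta^2)$. We still have $1/h=\tilde O(\varepsilon/\Delta^2)$, and $h\le72\beta\varepsilon$ changes only a logarithm. Improve therefore uses $\tilde O(KV/\Delta^2)$ rounds and loses $\tilde O(V\Gamma/\Delta^2)$ in expectation.

Put $E_p=K\Delta_p+\sum_{k\in\mathcal A}D_k$ and $\Phi=K+\sqrt{\beta KW}$. Inequality (6) becomes $E_{p+1}\le E_p/6+2\Phi\Delta_p$, with $E_0\le2K\Delta_0$. Hence $E_p\le6\Phi\Delta_p$.

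As in Appendix B.4, each phase costs $\tilde O(\min\{V\Phi/\Delta_p,T\Delta_p\})=\tilde O(\sqrt{V\Phi T})$. The same bound holds for the total gap of the committed class, and commitment adds internal loss $\tilde O(\sqrt{MLT})$. Substituting $V\Phi=KV+\sqrt{KWV(V+KL)}$ completes the proof. ∎
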